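# The Price of Scheduled Communication in Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning without resets when data are collected in $B$ batches and the length of each batch must be announced before it starts. Consider MDPs with $S$ states, $A$ actions, optimal bias span at most $H$, and diameter at most $D$, where $D$ may grow with the horizon $T$ or be infinite. For $T\ge \mathrm{poly}(S,A,H)$ and $B\gtrsim SA\log^2T$, we show that the minimax regret is governed by
$$\sqrt{HSAT}+S\min\{AD,\;T/B\}.$$
The upper and lower bounds match up to logarithms when each action has a bounded number of successor states. For arbitrary kernels they differ by at most a further factor $S$, in the term $AD$ only. The upper bound does not require knowledge of $D$.

The communication needed for $\tilde O(\sqrt T)$ regret therefore jumps at $D\approx\sqrt T$. Polylogarithmically many batches suffice below this threshold, and about $\sqrt T$ are necessary above it. In particular, a span bound alone cannot give $\sqrt T$ regret on a static doubling schedule. Below the threshold, we obtain this rate for a modified Langevin posterior sampling algorithm under any prior.

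## 1 Introduction

| Algorithm | Batching scheme | Regret, up to logarithms | Number of batches |
|---|---|---|---|
| Jaksch et al. (2010) | Triggered | $DS\sqrt{AT}$ | $O(SA\log T)$ |
| Zamir et al. (2026) | Triggered | $\sqrt{HSAT}+\kappa HSA$ | $O(SA\log T)$ |
| Algorithm 2 | Static | $\sqrt{HSAT}+ST/B+\kappa(HSA)^3$ | any $B$ |
| Algorithm 3 | Static | $\sqrt{HSAT}+\kappa DSA$ | $O(SA\log^2(SAT))$ |
| Lower bound | Any scheduled scheme | $\sqrt{HSAT}+S\min\{AD,T/B\}$ | any $B\ge SA$ |

*Table 1: Regret and communication in average-reward MDPs. Here $\kappa\le S$ bounds the number of successors of a state-action pair. A triggered scheme watches the trajectory to decide when a batch ends. A scheduled scheme cannot.*

Standard algorithms for average-reward reinforcement learning (RL) change their policy only when a visit count doubles. They switch rarely, but they must monitor every transition to know when to switch. This is impossible when data are retrieved only at agreed times.

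Karbasi, Kuang, Ma and Mitra (2023) asked whether optimal decisions remain possible on a small communication budget. For weakly communicating MDPs, they proposed Langevin posterior sampling on a static doubling schedule. Their stated tabular regret bound has order $\sqrt T$, and it depends on the bias span but not on the diameter.

The difficulty with a schedule is that a rare transition can carry the agent into an unfamiliar region in the middle of a long batch. A small span says that an informed agent would lose little there. An uninformed agent may keep losing until the batch ends. The learner can protect itself by keeping all batches short, or by paying to visit such regions early. We determine the cost of each remedy and show that no algorithm does substantially better than the cheaper one.

- **Short batches.** With any number $B$ of equal batches, scheduling adds at most $(S+1)T/B$ to the optimal rate, apart from a lower-order term (Theorem 1). The added term has no factor of $A$, $H$ or $\log T$.
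- **Early visits.** A doubling schedule with repeated batch lengths has regret $\tilde O(\sqrt{HSAT}+\kappa DSA)$ at every horizon (Theorem 2). The diameter enters additively and linearly. The method also works with approximate posterior samples (Corollary 1), and $D$ need not be known (Theorem 3).
- **Optimality.** Every scheduled algorithm with $B\ge SA$ batches pays $\Omega(S\min\{AD,T/B\})$, even when the span is one (Theorem 4). This yields the minimax rate (Theorem 5).

## 2 Problem Setting

### 2.1 Infinite-horizon Markov Decision Processes

An MDP has at most $S\ge2$ states and $A\ge 2$ actions. The state set, the initial state and the rewards $r(s,a)\in[0,1]$ are known. The kernel $P$ is unknown. We write $x=(s,a)$ for a pair and $P_x$ for its next-state distribution. For a function $u$ on states, define its span and its drift by
$$\mathrm{sp}(u)=\max u-\min u,\qquad \nabla_Pu(s,a)=P_{s,a}u-u(s).$$

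A weakly communicating MDP has an optimal gain $g^*\in[0,1]$ and a bias $h^*$ that solve the Bellman equation (Puterman, 1994). Equivalently, the gaps
$$\Delta=g^*-r-\nabla_Ph^*$$
are nonnegative and vanish for some action at every state. The diameter is the largest, over pairs of states, of the minimal expected travel time from one to the other.

Let $\mathcal M(H,D,\kappa)$ be the class of weakly communicating MDPs with $\mathrm{sp}(h^*)\le H$, diameter at most $D$, and $|\mathrm{supp}\,P_x|\le\kappa$ for all $x$. We take $1\le H\le D\le\infty$. The choices $D=\infty$ and $\kappa=S$ impose no restriction. The learner knows $H$, $\kappa$ and $T$. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(g^*-r(s_t,a_t)\big).$$
Bayesian regret is the average of $R(T)$ over a prior on $P$.

### 2.2 Scheduled Communication

A *scheduled* algorithm divides the horizon into at most $B$ batches. Before each batch, it uses all earlier data to choose the batch length and a decision rule for every step of the batch. A decision rule maps the current state to a distribution over actions. The trajectory is revealed when the batch ends.

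A schedule is *static* if all its lengths are fixed at the outset. Our algorithms use one stationary policy per batch. Our lower bound covers all scheduled algorithms.

Let $N(x)$ be the number of visits to $x$ before the current batch. Let $\hat P$ be the empirical kernel, chosen arbitrarily where $N(x)=0$. Throughout,
$$\theta(x)=\frac1{N(x)+1},\qquad X=SA,\qquad L=\log(2SAT),\qquad \Gamma=220\,\kappa L .$$
The letters $c$ and $C$ denote positive universal constants.

## 3 Related Work

Jaksch et al. (2010) introduced the $\sqrt{DSAT}$ lower bound. The rate $\tilde O(\sqrt{HSAT})$ was attained by Zhang and Ji (2019), tractably by Boone and Zhang (2024), and with much smaller lower-order terms by Zamir et al. (2026). These algorithms use triggered updates, as does the posterior sampling method of Ouyang et al. (2017). Static doubling was used by Theocharous et al. (2017), under a posterior concentration assumption, and by Karbasi et al. (2023). Span and diameter are also known to play different roles in online policy identification (Tuynman et al., 2024).

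Scheduling is inexpensive in bandits (Perchet et al., 2016; Gao et al., 2019) and in episodic MDPs (Zhang et al., 2022). There, the number of batches grows only doubly logarithmically with $T$. Work on communication in average-reward RL has used triggered synchronization (Agarwal et al., 2021) or a generative model (Jiao et al., 2026).

We borrow several tools.

- Span clipping is due to Fruit et al. (2018). Hong et al. (2025) and Zamir et al. (2026) combine it with discounting.
- A bonus proportional to $1/(N+1)$ appears in Kolter and Ng (2009).
- Lancewicki et al. (2022) use explicit exploration to remove the action count from the cost of delay in episodic MDPs.
- Splitting a planned value into the optimal value and a remainder follows Azar et al. (2017).
- Lemma 2 is a pointwise version of the usual total-variance argument. Its convex transformation is related to the risk-seeking utilities of O'Donoghue (2021).

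## 4 Planning with an Inexact Model

All our algorithms use the following planner.

> **Algorithm 1: $\mathrm{Plan}(Q,\tilde r,W)$**
>
> **Input:** kernel $Q$, reward $\tilde r$, span limit $W\ge1$.
>
> 1. Define $(\mathcal Tv)(s)=\max_a\{\tilde r(s,a)+Q_{s,a}v\}$ and $\mathrm{Clip}(v)=\min\{v,\min v+W\}$.
> 2. With $\gamma=1-1/(WT)$, find the fixed point $V=\mathrm{Clip}\,\mathcal T(\gamma V)$.
> 3. Set $v=\gamma V$. Return a deterministic policy $\pi$ attaining the maximum in $\mathcal Tv$.

An inequality holds *along* $\pi$ if it holds at $(s,\pi(s))$ for every state $s$.

**Lemma 1 (Planning).** *The fixed point exists and $\mathrm{sp}(v)\le W$. Suppose some $f$ with $\mathrm{sp}(f)\le W$ satisfies $\tilde r+\nabla_Qf\ge g$ along some policy. Then $\tilde r+\nabla_Qv\ge g-1/T$ along $\pi$.*

The next lemma moves a drift inequality from one kernel to another.

**Lemma 2 (Drift transfer).** *Let $\mathrm{sp}(u)\le W$ and $\eta\in(0,1]$. There is a function $u'$, depending only on $u,W,\eta$, with $\mathrm{sp}(u')\le2W$ and the following property. Suppose kernels $P,Q$, a pair $x$ and numbers $\delta,y,y'\ge0$ satisfy*
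$$|(Q_x-P_x)u|\le\sqrt{\delta\,\mathrm{Var}_{Q_x}(u)}+\delta W\tag{1}$$
*and $\nabla_Pu(x)\ge y-y'$. Then*
$$\nabla_Qu'(x)\ge y-(1+\eta)y'-4W\min\{\delta/\eta,\sqrt\delta\}.$$

Write $\mathrm{Hel}^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$.

**Definition 3 (Accurate model).** Let $\iota\le\Gamma$. A kernel $Q$ is *$\iota$-accurate* if the following hold for every $x$:

- $4\,\mathrm{Hel}^2(Q_x,P_x)\le\Gamma\theta(x)$;
- inequality (1) holds with $u=h^*$, $W=H$ and $\delta=\iota\theta(x)$.

The empirical kernel is $24L$-accurate with high probability (Lemma A.2). We take $\iota=24L$ except in Corollary 1.

## 5 Batched Learning under Bounded Span

With no diameter bound, we use batches of equal length. At unfamiliar states the agent tries all actions uniformly. Each state can then spoil only one batch.

> **Algorithm 2: Equal batches**
>
> **Parameters:** $B'=\min\{B,\lceil\sqrt{ST/(HA)}\rceil\}$, $\ \ell=\lceil T/B'\rceil$, $\ m_0=\lceil(64HX)^2\Gamma\rceil$, $\ \alpha=\min\{1,L\sqrt{HX/T}\}$.
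>
> Before each batch of length $\ell$:
>
> 1. Call a state *new* if it has been visited fewer than $2Am_0$ times.
> 2. Set $b=4H\min\{\iota\theta/\alpha,\sqrt{\iota\theta}\}$ and $\pi=\mathrm{Plan}(\hat P,r+b,2H)$.
> 3. During the batch, act uniformly at new states and follow $\pi$ elsewhere.

**Theorem 1.** *For all $B,T\ge1$ and every MDP in $\mathcal M(H,\infty,\kappa)$, Algorithm 2 uses at most $B$ static batches and satisfies*
$$R(T)\le CL\sqrt{HSAT}+(S+1)\frac TB+C\kappa(HSA)^3L^2 .$$

**Discussion.** About $\sqrt{ST/(HA)}$ batches recover the fully sequential rate for large $T$. Section 7 shows that this number is necessary up to logarithms.

## 6 Batched Learning under Bounded Diameter

### 6.1 Repeated Doubling Scheme

To use long batches safely, the agent must first visit every region where it could later spend much time. We encourage this with a bonus $\lambda\theta$, where $\lambda$ exceeds the cost of travel.

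> **Algorithm 3: Repeated doubling**
>
> **Parameters:** $K=\lceil\log_2(T+1)\rceil$, $\ J=\lceil6XL\rceil$, $\ \eta=1/(24K)$, and
> $$\lambda=\max\Big\{\sqrt{H\iota T/(XL)},\ 44D\Gamma/\eta^2\Big\}.$$
> For stage $j=1,\dots,K$, set $\lambda_j=(2-j/K)\lambda$ and repeat the following $J$ times, stopping at time $T$:
>
> 1. Set $Q=\hat P$.
> 2. Follow $\mathrm{Plan}(Q,r+\lambda_j\theta,9D)$ for one batch of $2^{j-1}$ steps.

**Theorem 2.** *For all $T\ge1$ and every MDP in $\mathcal M(H,D,\kappa)$ with $D<\infty$, Algorithm 3 uses at most $JK=O(SAL^2)$ static batches and satisfies*
$$R(T)\le CL^3\sqrt{HSAT}+CL^6\kappa DSA .$$

**Discussion.** The proof tracks how much a bonus can raise the optimal gain of the *true* MDP:
$$G(\mu)=\big(\text{optimal gain of }P\text{ with reward }r+\mu\theta\big)-g^*.\tag{2}$$
While $G$ is large at a weight slightly below $\lambda_j$, each batch doubles $\prod_x(N(x)+1)$ with probability at least $1/2$. Such a doubling can happen only $O(SAL)$ times, so $G$ is small at that weight when the stage ends.

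The next stage uses a smaller weight still. A policy that is attractive under the smaller bonus, yet gains little under the larger one, collects little bonus. It must therefore have small regret. This is why the weights decrease.

### 6.2 Langevin Posterior Sampling

The proof uses only the accuracy of $Q$, so $Q$ may come from an MCMC sampler.

**Corollary 1.** *Take any prior on $\mathcal M(H,D,\kappa)$ with $D<\infty$. Run Algorithm 3 with $\iota=\Gamma$. In step 1, draw $Q$ from a distribution within Wasserstein-1 distance $T^{-3}$ of the posterior, measured in the $\ell_1$ norm on kernels. The Bayesian regret is at most*
$$CL^3\sqrt{\kappa HSAT}+CL^6\kappa DSA .$$

### 6.3 Unknown Diameter

The learner can try diameter guesses $1,2,4,\dots$ until its data certify one. If the guesses become too expensive, it runs Algorithm 2 instead. Appendix C.3 gives the procedure.

**Theorem 3.** *Let $B\ge2JK$. There is a scheduled algorithm that is not given $D$ and that satisfies, for every $D\le\infty$ and every MDP in $\mathcal M(H,D,\kappa)$,*
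$$R(T)\le CL^6\Big(\sqrt{HSAT}+S\min\{\kappa AD,\,T/B\}\Big)+C\kappa(HSA)^3L^2 .$$

## 7 Lower Bound and Minimax Rate

**Theorem 4.** *Let $S\ge8$, $A\ge2$, $8S\le D\le\infty$, $T\ge S^2$ and $B\le T/32$. There is a prior on $\mathcal M(1,D,2)$ under which every scheduled algorithm with $B$ batches has Bayesian regret at least*
$$c\min\Big\{T,\ \frac{ST}B,\ SAD,\ \sqrt{SDT}\Big\}.$$
*If $B\ge SA$, this equals $cS\min\{AD,T/B\}$.*

Let $R^*(T,B)$ be the minimax regret of scheduled algorithms with $B$ batches on $\mathcal M(H,D,\kappa)$.

**Theorem 5 (Main result).** *Let $S\ge8$, $A\ge2$, $2\le\kappa\le S$, $H\ge6+2\log_AS$, $D\ge\max\{H,8S\}$ and $T\ge\kappa^2(HSA)^5$. For every $B\ge2JK=O(SAL^2)$,*
$$c\Big(\sqrt{HSAT}+S\min\{AD,T/B\}\Big)\le R^*(T,B)\le CL^6\Big(\sqrt{HSAT}+S\min\{\kappa AD,T/B\}\Big).$$
*If $D=\infty$, then for every $B\ge1$,*
$$R^*(T,B)=\tilde\Theta\big(\min\{T,\ \sqrt{HSAT}+ST/B\}\big).$$

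**Discussion.** Fix $S,A,H$, and let $D=T^\delta$ and $B=T^\beta$ with $\delta>0$ and $0<\beta\le1$. The minimax regret exponent is
$$\max\{1/2,\ \min\{\delta,1-\beta\}\}.$$
Regret $\tilde O(\sqrt T)$ takes $O(\log^2T)$ batches if $\delta\le1/2$, and $\tilde\Theta(\sqrt T)$ batches if $\delta>1/2$. Triggered algorithms need only $O(\log T)$ updates in both cases.

Theorem 4 also limits Theorem 6 of Karbasi et al. (2023), which states Bayesian regret $\tilde O(HS\sqrt{AT})$ under static doubling. On the support of our prior, the span is one and the optimal gain is constant, so their Lipschitz conditions hold there. Yet every algorithm on that schedule has Bayesian regret $\Omega(T/\log T)$. Their bound therefore cannot hold for general priors. Its proof uses that each visit count at most doubles within a batch. A static doubling schedule guarantees this only for the total count.

## 8 Conclusion

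Without resets, a learner that cannot interrupt a batch must either communicate about $\sqrt T$ times or pay for the diameter. We have determined this trade-off up to logarithms for sparse kernels, and for all kernels when the diameter is unrestricted. Two cases are not settled here: whether the factor $\kappa$ in the diameter term is necessary, and the exact trade-off for finite $D$ with fewer than $2JK$ batches.

# Appendices

## A Proofs for Planning with an Inexact Model

Condition on the start of a batch, and sum over its steps up to a bounded stopping time. Optional stopping gives, for any $f$ fixed at the start,
$$\Big|\mathbb E\sum_t\nabla_Pf(x_t)\Big|\le\mathrm{sp}(f),\qquad \mathbb E\sum_t\big(g^*-r(x_t)\big)\le\mathbb E\sum_t\Delta(x_t)+H.\tag{3}$$

**Proof of Lemma 1.** Both $\mathcal T$ and $\mathrm{Clip}$ are monotone and commute with adding constants. They are therefore nonexpansive in the sup norm, and $V\mapsto\mathrm{Clip}\,\mathcal T(\gamma V)$ is a contraction. Its fixed point has span at most $W$.

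The hypothesis gives $\mathrm{Clip}\,\mathcal Tf\ge\mathrm{Clip}(f+g)=f+g$. Let $z=\max(f-v)$, attained at $s_0$. Then
$$f+g\le\mathrm{Clip}\,\mathcal T(v+z)=V+z.$$
Evaluating at $s_0$ gives $g\le(1-\gamma)V(s_0)$. Hence
$$\mathcal Tv-v\ge V-v=(1-\gamma)V\ge g-(1-\gamma)W=g-1/T.\qquad\blacksquare$$

**Proof of Lemma 2.** Shift $u$ to take values in $[0,W]$, and set $u'=u+\eta u^2/(2W)$. Let $x=(s,a)$, $\ \sigma^2=\mathrm{Var}_{Q_x}(u)$ and $k=1+\eta u(s)/W\in[1,1+\eta]$. Since
$$Q_xu^2-u(s)^2\ge\sigma^2+2u(s)\nabla_Qu(x),$$
we have
$$\nabla_Qu'(x)\ge k\nabla_Qu(x)+\frac{\eta\sigma^2}{2W}\ge y-(1+\eta)y'-2|(Q_x-P_x)u|+\frac{\eta\sigma^2}{2W}.$$
By (1) and the AM–GM inequality,
$$2|(Q_x-P_x)u|\le\frac{\eta\sigma^2}{2W}+\frac{2W\delta}\eta+2W\delta\le\frac{\eta\sigma^2}{2W}+\frac{4W\delta}\eta .$$
We also have $2|(Q_x-P_x)u|\le4W\sqrt\delta$. This follows from (1) if $\delta\le1$, and from $|(Q_x-P_x)u|\le W$ otherwise. ∎

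**Lemma A.1.** *If $4\,\mathrm{Hel}^2(Q_x,P_x)\le\delta$, then (1) holds for every $u$ with $\mathrm{sp}(u)\le W$. It also holds with $P$ and $Q$ exchanged.*

**Proof.** Write $q-p=2\sqrt q(\sqrt q-\sqrt p)-(\sqrt q-\sqrt p)^2$. Sum against $u-qu$ and apply Cauchy–Schwarz to get
$$|(q-p)u|\le2\,\mathrm{Hel}(p,q)\sqrt{\mathrm{Var}_q(u)}+W\,\mathrm{Hel}^2(p,q).$$
The Hellinger distance is symmetric, which gives the second claim. ∎

For an accurate model, Lemma 2 therefore applies in both directions with $\delta=\Gamma\theta$, including to functions that depend on the data.

**Lemma A.2.** *With probability at least $1-T^{-3}$, the following hold at all times: $\mathrm{Hel}^2(\hat P_x,P_x)\le10\kappa L\theta(x)$ for every $x$, and $\hat P$ is $24L$-accurate.*

**Proof.** The claims are trivial where $N(x)=0$. Generate an i.i.d. sequence of successors for each pair in advance. Fix a pair $x$ and a sample size $1\le n\le T$.

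The method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives
$$\Pr\big(\mathrm{KL}(\hat P_x\|P_x)>z\big)\le(n+1)^\kappa e^{-nz}.$$
Take $z=(\kappa+4)L/n$ and use $\mathrm{Hel}^2\le\mathrm{KL}$.

The empirical Bernstein inequality (Audibert et al., 2009, Theorem 1) gives, with probability at least $1-3e^{-y}$,
$$|(\hat P_x-P_x)h^*|\le\sqrt{2y\,\mathrm{Var}_{\hat P_x}(h^*)/n}+3Hy/n .$$
Take $y=4L$. Both claims follow from $1/n\le2/(n+1)$. The total failure probability is at most $4XTe^{-4L}\le T^{-3}$. ∎

**Lemma A.3.** *Let $Q$ be $\iota$-accurate, let $\alpha\in(0,1]$, and set $b=4H\min\{\iota\theta/\alpha,\sqrt{\iota\theta}\}$. There are functions $h^+,h^-$ of span at most $2H$ such that, at every pair,*
$$\nabla_Qh^+\ge g^*-r-(1+\alpha)\Delta-\alpha-b,\qquad \nabla_Qh^-\ge r+\Delta-g^*-\alpha-b .$$

**Proof.** Apply Lemma 2 with $\eta=\alpha$ and $\delta=\iota\theta$. For $u=h^*$, take $(y,y')=(g^*,r+\Delta)$. For $u=-h^*$, take $(y,y')=(r+\Delta,g^*)$. Then use $r,g^*\le1$. ∎

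## B Proofs under Bounded Span

**Lemma B.1.** *If $\hat P$ is accurate at the start of a batch of Algorithm 2, there is a function $f$ with $\mathrm{sp}(f)\le8H$ such that, along $\pi$,*
$$\Delta\le\nabla_Pf+4\alpha+2/T+4b+16H\Gamma\theta .$$

**Proof.** Along a policy with $\Delta=0$, Lemma A.3 gives $r+b+\nabla_{\hat P}h^+\ge g^*-\alpha$. Lemma 1 then gives $r+b+\nabla_{\hat P}v\ge g^*-\alpha-1/T$ along $\pi$.

The function $u=v+h^-$ has span at most $4H$. Along $\pi$ it satisfies
$$\nabla_{\hat P}u\ge\Delta-(2\alpha+1/T+2b).$$
Transfer this inequality to $P$ by Lemma 2 with $\eta=1$. ∎

**Proof of Theorem 1.** If $\alpha=1$, the claimed bound exceeds $T$, so assume $\alpha<1$.

Call a batch *good* if, at its start, $\hat P$ is accurate and $N(s,a)\ge m_0$ for every action at every state that is not new. The first $2Am_0$ actions at any state are uniform. By a Chernoff bound and Lemma A.2, all batches are good except with probability $Xe^{-m_0/4}+T^{-3}\le2/T$. Batches that are not good thus contribute at most $2$ to the regret.

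Cut each batch just after the first step at which a new state receives its $2Am_0$-th visit, if there is such a step. At most $S$ batches are cut. The discarded steps cost at most $S\ell$.

At most $2Xm_0$ of the retained steps occur at new states. On those steps, $\Delta-\nabla_Pf\le10H$. On all other retained steps of good batches, Lemma B.1 applies. By (3),
$$R(T)\le4+S\ell+9HB'+20HXm_0+4\alpha T+\mathbb E{\sum}'\big(4b+16H\Gamma\theta\big),$$
where $\sum'$ runs over steps of good batches at states that are not new.

We bound this sum pathwise. A term arising from one of the first $2\ell$ visits to a pair has $\theta\le1/m_0$. It is therefore at most $32H\sqrt{\Gamma/m_0}\le1/(2X)$, and all such terms total at most $\ell$.

For the $i$-th visit with $i>2\ell$, we have $N\ge i-\ell$ and hence $\theta\le2/i$. These terms total at most
$$\big(16H\iota/\alpha+16H\Gamma\big)\,2XL\le CL\sqrt{HXT}+C\kappa HXL^2 .$$

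Finally,
$$HB'\le\sqrt{HXT}+H,\qquad (S+1)\ell\le(S+1)T/B+2\sqrt{HXT}+2S,$$
and $HXm_0\le C\kappa(HX)^3L$. Adding these bounds proves the theorem. ∎

## C Proofs under Bounded Diameter

### C.1 Progress within a Stage

The function $G$ in (2) is continuous, satisfies $G(0)=0$, and is nondecreasing in $\mu$. For fixed $\mu\ge0$, it can only decrease as counts grow.

In an MDP of diameter at most $D$ with nonnegative rewards, a Bellman solution $(g,h)$ has $\mathrm{sp}(h)\le gD$. To see this, sum $\nabla_Ph\le g$ along a fastest route between two states.

Apply this fact to the reward $r+\mu\theta$, and subtract $h^*$ from the resulting bias. Whenever $G(\mu)\le1$, we obtain a function $\varphi$ with
$$\mathrm{sp}(\varphi)\le3D,\qquad \nabla_P\varphi\le G(\mu)+\Delta-\mu\theta\ \text{ at every pair},\tag{4}$$
and with equality along some policy.

In this subsection, $K\ge1$ is arbitrary, $\eta=1/(24K)$, and $\lambda\ge44D\Gamma/\eta^2$. Set
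$$\rho=\frac{\lambda}{3K}=8\eta\lambda,\qquad \alpha=\frac{4H\iota}{\eta\lambda}\le\eta,\qquad \xi=4\alpha+\frac2T .$$
These choices have two consequences.

- In Lemma A.3, $b\le\eta\lambda\theta$.
- For $W\le11D$ and $\delta=\Gamma\theta$, the last term in Lemma 2 is at most $\eta\lambda\theta$.

**Lemma C.1.** *Let $Q$ be $\iota$-accurate, let $\mu\in[\lambda,2\lambda]$, and let $\pi=\mathrm{Plan}(Q,r+\mu\theta,9D)$. Put $\bar G=\min\{G(\mu-\rho),1\}$. There is a function $f$ with $\mathrm{sp}(f)\le22D$ such that, along $\pi$,*
$$\nabla_Pf\ge\bar G-\xi+\Delta-(\mu+\rho)\theta.\tag{5}$$

**Proof.** *From $P$ to $Q$.* By continuity, choose $\mu'\in[0,\mu-\rho]$ with $G(\mu')=\bar G$. Let $\pi^\circ$ attain equality in (4) for $\mu'$. Lemma 2 gives a function $\varphi'$ of span at most $6D$ such that, along $\pi^\circ$,
$$\nabla_Q\varphi'\ge\bar G+\Delta-(\mu'+3\eta\lambda)\theta .$$
The function $f^\circ=(1+\eta)\varphi'+h^+$ has span at most $9D$. Since $\alpha\le\eta$, the terms in $\Delta$ have a nonnegative sum. Along $\pi^\circ$, therefore,
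$$\nabla_Qf^\circ\ge g^*-r+\bar G-\alpha-(\mu'+7\eta\lambda)\theta .$$
We have $\mu'+7\eta\lambda\le\mu$, so Lemma 1 gives, along $\pi$,
$$r+\mu\theta+\nabla_Qv\ge g^*+\bar G-\alpha-1/T .$$

*From $Q$ to $P$.* The function $u=v+h^-$ has span at most $11D$. Along $\pi$,
$$\nabla_Qu\ge(\bar G+\Delta)-\big(\xi/2+(\mu+\eta\lambda)\theta\big).$$
Apply Lemma 2 with the kernels exchanged. The coefficient of $\theta$ becomes
$$(1+\eta)(\mu+\eta\lambda)+\eta\lambda\le\mu+5\eta\lambda\le\mu+\rho,$$
and $(1+\eta)\xi/2\le\xi$. ∎

**Lemma C.2.** *Run $J$ complete batches of length $m$, replanning before each as in Lemma C.1 with the same $\mu$. Except with probability $T^{-3}$, either some model is inaccurate or the final counts satisfy*
$$\min\{G(\mu-\rho),1\}\le\xi+10\lambda/m .$$

**Proof.** Call a batch *productive* if $\sum_t\theta(x_t)\ge1$ over its steps. If $n(x)$ counts the visits to $x$ within the batch, then $\prod_x(N(x)+1)$ is multiplied by
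$$\prod_x\big(1+n(x)\theta(x)\big)\ge1+\sum_t\theta(x_t).$$
The product never exceeds $(T+1)^X$. Hence at most $X\log_2(T+1)\le J/4$ batches are productive.

Suppose a batch starts with an accurate model and $\bar G>\xi+10\lambda/m$. Let $\tau$ be the first step at which the running sum of $\theta$ reaches $1$, or $m$ if there is none. The sum up to $\tau$ is at most $2$. By (3), (5) and $\Delta\ge0$,
$$(\bar G-\xi)\,\mathbb E\tau\le2(\mu+\rho)+22D\le5\lambda .$$
Thus $\mathbb E\tau\le m/2$, and the batch is productive with conditional probability at least $1/2$.

If all models are accurate and the final inequality fails, then by monotonicity all $J$ batches start in this situation. By Azuma–Hoeffding, the probability that this happens with at most $J/4$ productive batches is at most $e^{-J/8}\le T^{-3}$. ∎

### C.2 Regret Proofs

**Proof of Theorem 2.** The first stage costs at most $J$. Consider a batch in stage $j\ge2$, of length $m\le2^{j-1}$. Put
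$$\varepsilon=\xi+10\lambda/2^{j-2},\qquad\text{so that}\qquad m\varepsilon\le m\xi+20\lambda .$$
Call the batch *good* if its model is accurate and, at its start, $\min\{G(\lambda_j+2\rho),1\}\le\varepsilon$.

We have $\lambda_j+2\rho=\lambda_{j-1}-\rho$. Lemmas A.2 and C.2 and the monotonicity of $G$ therefore show that all these batches are good, except with probability $(K+1)T^{-3}$. Batches that are not good contribute $O(1)$.

Condition on the start of a good batch. If $\varepsilon\ge1$, its regret is at most $m\le m\varepsilon$. Otherwise, let
$$\Theta=\mathbb E\sum_t\theta(x_t),\qquad Y=\mathbb E\sum_t\Delta(x_t).$$
Sum (4) with $\mu=\lambda_j+2\rho$, and sum (5) with $\mu=\lambda_j$. By (3) and $\bar G\ge0$,
$$(\lambda_j+2\rho)\Theta\le Y+m\varepsilon+3D,\qquad Y\le(\lambda_j+\rho)\Theta+m\xi+22D .$$
Adding the two inequalities gives $\rho\Theta\le m(\varepsilon+\xi)+25D$. Since $\lambda_j+\rho\le2\lambda=6K\rho$, it follows that
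$$Y\le(6K+1)\big(m(\varepsilon+\xi)+25D\big).$$

In either case the regret of the batch is at most $CK(m\xi+\lambda)$. Summing over at most $JK$ batches,
$$R(T)\le CK^2\Big(\frac{H\iota T}\lambda+XL\lambda\Big)\le CK^2\sqrt{H\iota XLT}+CK^4XLD\Gamma.\tag{6}$$
Substitute $\iota=24L$ and $K\le CL$. ∎

**Proof of Corollary 1.** Define the confidence set
$$\mathcal C=\{Q':\ \mathrm{Hel}^2(\hat P_x,Q'_x)\le10\kappa L\theta(x)\text{ for all }x\}.\tag{7}$$
Given the history, couple $Q$ with an exact posterior sample $Q^\circ$ so that $\mathbb E\|Q-Q^\circ\|_1\le T^{-3}$. The kernels $Q^\circ$ and $P$ have the same conditional law. By Lemma A.2, each lies outside $\mathcal C$ with probability at most $T^{-3}$.

By Markov's inequality, except with probability $T^{-2}$, every pair satisfies
$$\mathrm{Hel}^2(Q_x,Q^\circ_x)\le\|Q-Q^\circ\|_1\le1/T\le\theta(x).$$
When none of these three failures occurs, the triangle inequality gives
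$$4\,\mathrm{Hel}^2(Q_x,P_x)\le4(2\sqrt{10}+1)^2\kappa L\theta(x)\le\Gamma\theta(x).$$
Lemma A.1 then shows that $Q$ is $\Gamma$-accurate.

There are at most $T$ batches, so all models are accurate except with probability $3/T$. Condition on $P$, repeat the proof of (6) with $\iota=\Gamma$, and average over the prior. ∎

### C.3 Unknown Diameter

Try the guesses $D'=1,2,4,\dots$ for as long as $D'\le T/(\kappa AB)$. For each guess:

1. Set $\lambda'=44\cdot24^2D'\Gamma$.
2. Run $J$ batches of length $\lceil40\lambda'\rceil$, each with the policy $\mathrm{Plan}(\hat P,\lambda'\theta,9D')$.
3. Accept the guess if every kernel in the set (7) has diameter at most $10D'$.

On acceptance, run Algorithm 3 afresh for the remaining time, with diameter bound $10D'$ and span bound $\min\{H,10D'\}$. If no guess is accepted, run Algorithm 2 afresh with $\lfloor B/2\rfloor$ batches. There are at most $K$ guesses, so at most $B$ batches are used.

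**Lemma C.3.** *Outside the failure event of Lemma A.2, a completed guess $D'\ge D$ is accepted except with probability $T^{-3}$.*

**Proof.** Apply Lemma C.2 with $r\equiv0$, $H=1$, $K=1$, diameter bound $D'$ and $\mu=\lambda=\lambda'$. Here $h^*=0$ and $\Delta=0$. A guess is tried only if $T\ge6$, so $\xi\le1/2$.

The lemma gives $G(2\lambda'/3)\le3/4$. By (4), some $\varphi$ of span at most $3D'$ satisfies $\nabla_P\varphi\le1-\tfrac23\lambda'\theta$.

Fix a target state $z$, and let $\tau_z(s)$ be the minimal expected time to reach it under $P$. The function $u=-2\tau_z-\varphi$ has span at most $5D'$. Along a fastest policy, at every state other than $z$,
$$\nabla_Pu\ge1+\tfrac23\lambda'\theta .$$
Every $Q'\in\mathcal C$ satisfies $4\,\mathrm{Hel}^2(Q'_x,P_x)\le\Gamma\theta(x)$. Lemma 2 with $\eta=1$ gives a function $u'$ of span at most $10D'$ such that, at the same pairs,
$$\nabla_{Q'}u'\ge1+\big(\tfrac23\lambda'-20D'\Gamma\big)\theta\ge1 .$$
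By optional stopping, this policy reaches $z$ under $Q'$ in expected time at most $10D'$. ∎

**Proof of Theorem 3.** The failure events contribute $O(1)$. Outside them, every guess tried is at most
$$\bar D=\min\{2D,\ T/(\kappa AB)\}.$$
The guesses take at most $CJ\Gamma\bar D\le CL^2S\min\{\kappa AD,T/B\}$ steps in total.

If a guess is accepted, then $P\in\mathcal C$ has diameter at most $10D'\le10\bar D$, and Theorem 2 gives the claim. If none is accepted, then $T/(\kappa AB)\le2D$, and Theorem 1 gives the claim. ∎

## D Proofs of the Lower Bound and Minimax Rate

### D.1 Construction

If $D=\infty$, replace it by $8T$. This does not change the claimed bound. Set
$$n=\lfloor S/3\rfloor,\qquad d=\lfloor D/8\rfloor,\qquad p=\frac n{32T},$$
$$w=\Big\lfloor\min\Big\{\frac T{16B},\ \frac{Ad}8,\ \frac T{4n},\ \sqrt{\frac{Td}n}\Big\}\Big\rfloor .$$
The hypotheses of Theorem 4 give $d\ge S$, $\ np\le1$ and $w\ge2$.

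There are $n$ *gates* arranged in a cycle, and the agent starts at gate $1$. Gate $i$ has a *room* with two states, $(i,0)$ and $(i,1)$. For each $i$, the prior draws three independent uniform parameters:

- an entrance key $k_i\in\{2,\dots,A\}$;
- an exit key $e_i\in\{1,\dots,A\}$;
- a bit $\sigma_i$.

An action $a$ is *right* in room $i$ if $a\equiv\sigma_i\pmod 2$, and *wrong* otherwise. The dynamics are as follows.

- **Walk.** At gate $i$, action $1$ has reward $1$. With probability $p$ the agent falls into $(i,1)$. Otherwise it moves to gate $i+1$.
- **Probe.** At gate $i$, every other action has reward $0$. Action $k_i$ leads to $(i,1)$ with probability $1/d$. In all other cases the agent stays at the gate.
- **Room.** At $(i,y)$, the reward is $y$. Action $a$ leads to gate $i+1$ with probability $\frac1{8w}+\frac1d\mathbf 1\{a=e_i\}$. Otherwise the next state is $(i,1)$ if $a$ is right, and $(i,0)$ if $a$ is wrong.

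**Lemma D.1.** *Each of these MDPs belongs to $\mathcal M(1,D,2)$ and has $g^*=1$.*

**Proof.** Each pair has at most two successors. The Bellman equation holds with $g^*=1$, with $h^*=-1$ at the states $(i,0)$, and with $h^*=0$ elsewhere.

To travel, proceed as follows.

1. Leave the current room using its exit key. The mean time is at most $d$.
2. Walk to gate $j$, using the exit key after any fall. The mean time is at most $n+npd\le n+d$.
3. Enter $(j,1)$ using $k_j$. The mean time is $d$.
4. Play a wrong action. This reaches $(j,0)$ with probability at least $1/2$.

One attempt has mean length at most $3d+n+1\le4d$. The diameter is therefore at most $8d\le D$. ∎

### D.2 Regret Proofs

**Proof of Theorem 4.** The Bayesian regret $R$ is the expected number of steps with reward zero. We show that $R\ge nw/2^{14}$, which implies the stated bound. We may assume $R\le nw/2^{10}$.

By drawing the action randomness when a batch is announced, we may also assume that its decision rules $\pi_t$ are deterministic maps.

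*Step 1: most rooms are never visited.* Compare the actual run with one in which probes at gate $i$ never succeed. The second run is independent of $k_i$, and the two runs agree until the first successful probe there.

Let $z=(A-1)d/32\ge w/8$. The probability of a success among the first $\lfloor z\rfloor$ probes at gate $i$ is at most $z/((A-1)d)=1/32$.

Probes have reward zero, so the expected number of gates probed more than $z$ times is at most $R/z$. The expected number of falls is at most $pT=n/32$. Hence the expected number of rooms visited by time $T+1$ is at most
$$n/32+R/z+n/32\le n/8 .$$
With probability at least $3/4$, at least $n/2$ rooms are never visited.

*Step 2: most steps are walks.* The expected number of entries into rooms is at most $pT+R/d$. Each stay has mean length at most $8w$. The expected number of steps that are not walks is therefore at most
$$R+8w\Big(pT+\frac Rd\Big)\le\frac{nw}{2^{10}}+\frac{nw}4+\frac{nw^2}{128d}\le\frac T8 .$$
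Here we used $nw\le T/4$ and $nw^2\le Td$. With probability at least $3/4$, there are at least $T/2$ walks.

*Step 3: the agent often risks an early fall.* Let $U_t$ be the event that the agent walks at time $t$ from a gate whose room is unvisited, and that $t$ and $t+w$ lie in the same batch. This event is determined before the transition at time $t$, because the batch length has already been announced.

With probability at least $1/2$, the conclusions of Steps 1 and 2 both hold. Departures from gates occur in cyclic order. Each gate then has at least $\lfloor T/(2n)\rfloor\ge T/(4n)$ departures. If its room is never visited, all of them are walks.

There are thus at least $T/8$ walks from gates with unvisited rooms. At most $Bw\le T/16$ of them occur in the last $w$ steps of a batch. Consequently,
$$\sum_t\Pr(U_t)\ge T/32 .$$

*Step 4: each such fall is costly.* Condition on a history in $U_t$, on the announced rules, and on a fall into room $i$ at time $t$. The room was unvisited, so $(\sigma_i,e_i)$ is still uniform.

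If leaving the room were disabled, the actions taken there during this batch would be independent of $e_i$. The probability of leaving during steps $t+1,\dots,t+w-1$ is therefore at most
$$\frac w{8w}+\frac w{Ad}\le\frac14 .$$

For each $u\in\{t+1,\dots,t+w-1\}$, the action $\pi_u(i,1)$ is wrong with probability $1/2$. With probability at least $1/4$, it is wrong and the agent does not leave during these steps. In that case $s_u$ or $s_{u+1}$ equals $(i,0)$.

Each visit to $(i,0)$ is counted for at most two values of $u$. The expected number of such visits is therefore at least $(w-1)/8\ge w/16$.

Distinct falls of this kind enter distinct rooms, so their costs add:
$$R\ge\frac T{32}\cdot p\cdot\frac w{16}=\frac{nw}{2^{14}} .$$

Finally, suppose $B\ge SA$. Then $T\ge ST/B$ and $\sqrt{SDT}\ge\sqrt{(ST/B)(SAD)}$. The minimum in the theorem thus equals $S\min\{AD,T/B\}$. ∎

**Proof of Theorem 5.** The assumption on $T$ gives $\kappa(HSA)^3\le\sqrt{HSAT}$. The upper bounds follow from Theorems 1 and 3 and from $R(T)\le T$.

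For the lower bounds we use Theorem 38.7 of Lattimore and Szepesvári (2020). It states that if $S\ge3$, $A\ge2$, $H\ge6+2\log_AS$ and $T\ge HSA$, then every algorithm has regret at least $c\sqrt{HSAT}$ on some MDP of diameter at most $H$.

The MDPs in that construction have known rewards and at most two successors per pair. Their span is at most their diameter, so they belong to $\mathcal M(H,D,\kappa)$.

If $B\le T/32$, take the larger of this bound and the bound of Theorem 4. If $B>T/32$, then $ST/B<32S\le C\sqrt{HSAT}$, and the first bound suffices. ∎
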